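# Duality for Multiobjective *B*-vex Programming with *n*-Set Functions When Efficient Solutions Need Not Exist

Claude

*Autonomous unpublished manuscript*

We study multiobjective programs whose data are differentiable *B*-vex *n*-set functions on a finite atomless measure space, under Slater's condition. From a nonlinear version of Lyapunov's convexity theorem we obtain strong and converse duality for a Lagrangian-type dual at every point of the frontier, attained or not, for arbitrary positive kernels *B*. When the kernels are bounded away from zero, every efficient value is also a limit of values of a corrected Wolfe dual. Saddle points and fractional programs are treated as applications.

## 1. INTRODUCTION

Morris [20] founded the optimization theory of set functions, and Corley [6] extended it to $n$-set functions. Their Lagrangian duality, like the multiobjective version of Hsia and Lee [10], assumes a convexity inequality along weak\* convergent sequences of sets. Zalmai [23] and Bector *et al.* [1] worked instead with inequalities for the derivative. In this second setting Bector and Singh [3, Theorem 4.2] proved strong duality for a Wolfe-type [22] dual of a multiobjective $B$-vex program. They start from a properly efficient solution that is regular both for the program and for an auxiliary scalar program. Zalmai [24], Mishra *et al.* [19], Stancu-Minasian *et al.* [21], and Jayswal and Stancu-Minasian [11] later treated wider classes of generalized convex functions. Kumar *et al.* [15] characterized approximate solutions of fractional problems by a parametric method and a theorem of the alternative.

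The strong duality theorems known to us in the second setting all begin with a solution of the primal problem. This is a serious restriction, because a measure algebra is not compact. A convex quadratic problem can satisfy Slater's condition, have no weakly efficient solution, and have a positive Wolfe duality gap (Example 4.1).

In the present paper we remove this restriction for the $B$-vex programs of [3]. Assuming in addition only Slater's condition, we prove the following (Theorems 4.2 and 4.3).

1. The weakly efficient values of a Lagrangian-type dual are exactly the frontier values of the primal problem. Each objective, with its constraints, may have its own positive kernel, which need not be bounded, bounded away from zero, or continuous.
2. Every efficient value, attained or not and proper or not, is a limit of values at feasible points that satisfy Wolfe's constraint up to an error tending to zero. If the kernels are bounded away from zero, this gives a first-order dual with no gap at these values.
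3. A properly efficient solution yields an efficient solution of Wolfe's dual with the same value, without any regularity of the auxiliary programs.

Finitely many additive equality constraints may be imposed with no qualification. The further assertion in [3], that the dual solution is *properly* efficient, is false (Example 4.3) and is not retained.

The main new tool is Theorem 2.1, a Lyapunov-type theorem that derives an approximate convexity inequality from the inequality for the derivative. It is needed even for convex data, since such data need not be convex in the sense of Morris (Remark 2.1). Its proof combines Morris's use of Lyapunov's theorem with a continuation argument in the spirit of Brezis and Browder [4] and Clarke and Ledyaev [5].

Several other ingredients are borrowed. On convex subsets of vector spaces, the one-map case of our theorem of the alternative corresponds to a result of Jeyakumar *et al.* [13]. Approximate multiplier rules and $\varepsilon$-duality for point functions go back to Ekeland [7], Loridan [18], and Liu [17]. We also use the gap function of Hearn [9] and the scalarization of Kaliszewski [14]. Statement 3 follows the classical pattern of Geoffrion [8] and is included so that our theorem contains the valid part of that in [3]. We do not claim statement 1 for the wider function classes of [11, 19, 21, 24].

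## 2. NOTATION, DEFINITIONS, AND PRELIMINARIES

Let $(X,A,\mu)$ be a finite atomless measure space with $\mu(X)>0$. Separability is not assumed. Sets that differ by a null set are identified. For $R,S\in A^n$ put
$$d(R,S)=\sum_{r=1}^n\mu(R_r\,\Delta\,S_r),\qquad \delta=n\mu(X).$$
Then $d$ is a complete metric, equivalent to the one in [3], and $d\le\delta$.

For vectors, $x\le y$ and $x<y$ are meant in every component. We say that $x$ *dominates* $y$ if $x\le y$ and $x\ne y$. We write $e=(1,\dots,1)$, and $e_i$ is the $i$th unit vector.

A map $h:A^n\to\mathbb R^N$ is *affine* if $h(S)=c+\sum_r\int_{S_r}h_r\,d\mu$ with $c$ constant and $h_r$ integrable. Affine maps are continuous. We fix an affine map $a$ and a closed convex set $C$, and work on the closed set
$$\Omega=\{S\in A^n: a(S)\in C\}.$$
The case of [3] is $\Omega=A^n$.

**DEFINITION 2.1** [6, 20]. A function $f:A^n\to\mathbb R$ is *differentiable* if for every $T$ there are $D_rf_T\in L_1(\mu)$ such that, as $d(S,T)\to0$,
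$$f(S)=f(T)+f'(T;S)+o(d(S,T)),\qquad f'(T;S)=\sum_{r=1}^n\int D_rf_T\,(I_{S_r}-I_{T_r})\,d\mu .$$

Such a function is continuous, and $f'(T;\cdot)$ is affine.

**DEFINITION 2.2** [2, 3]. A *kernel* is any function $B:\Omega\times\Omega\to(0,\infty)$. A differentiable function $f$ is *$B$-vex* if
$$B(S,T)\,[f(S)-f(T)]\ge f'(T;S)\qquad\text{for all }S,T\in\Omega. \tag{2.1}$$
A vector map is $B$-vex if all its components are. When $B\equiv1$ we call $f$ *convex*.

Nonnegative combinations of $B$-vex functions are $B$-vex. Our primal problem is

$$\text{(VP)}\qquad \text{V-minimize } F(S)=(Q_1(S),\dots,Q_p(S))$$

over
$$\Gamma=\{S\in\Omega: Q_{ij}(S)\le0,\ i=1,\dots,p,\ j=1,\dots,m\}.$$
A point of $\Omega$ is *strictly feasible* if all these inequalities are strict. Unless stated otherwise, we assume the following about (VP).

- **(A1)** For each $i$, the functions $Q_i,Q_{i1},\dots,Q_{im}$ are differentiable and $B_i$-vex for some kernel $B_i$.
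- **(A2)** There is a strictly feasible point $\hat S$ (Slater's condition).

**DEFINITION 2.3.** A point $S^*\in\Gamma$ is *weakly efficient* if no $S\in\Gamma$ has $F(S)<F(S^*)$, and *efficient* if no $F(S)$ with $S\in\Gamma$ dominates $F(S^*)$. It is *properly efficient* [8] if it is efficient and there is $M>0$ with the following property: whenever $S\in\Gamma$ and $Q_i(S)<Q_i(S^*)$, some $l$ satisfies
$$Q_i(S^*)-Q_i(S)\le M\,[Q_l(S)-Q_l(S^*)].$$
For maximization problems the inequalities are reversed.

**DEFINITION 2.4.** Put
$$\mathcal U=\{v\in\mathbb R^p: F(S)<v\text{ for some }S\in\Gamma\},\qquad \mathcal P=\operatorname{cl}\,\mathcal U .$$
The points of $\mathcal P\setminus\mathcal U$ are the *frontier values*. A point of $\mathcal P$ that is dominated by no point of $\mathcal P$ is an *efficient value*.

Thus $v\in\mathcal P$ if and only if $v+\varepsilon e\in\mathcal U$ for every $\varepsilon>0$. Efficient values are frontier values, and so are the values of weakly efficient solutions. For $p=1$ the only frontier value is $\inf_\Gamma Q_1$, provided it is finite.

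Besides separation of convex sets in $\mathbb R^N$, we use two known results.

*Lyapunov's theorem* (see [16]). An $\mathbb R^N$-valued measure on $A$ with a $\mu$-integrable density has convex range.

*Ekeland's principle* [7]. Let $\varphi$ be continuous and bounded below on a complete metric space $W$, let $S^0\in W$, and let $\eta>0$. Then some $T\in W$ satisfies $\varphi(T)\le\varphi(S^0)$ and $\varphi(S)\ge\varphi(T)-\eta\,d(S,T)$ for all $S\in W$.

**LEMMA 2.1.** *Let $T,R\in\Omega$ and let $h$ be affine. For each $t\in[0,1]$ there is $T^t\in\Omega$ with*
$$d(T,T^t)=t\,d(T,R),\qquad d(T^t,R)=(1-t)\,d(T,R),\qquad h(T^t)=(1-t)h(T)+t\,h(R).$$
*In particular, $h(\Omega)$ is convex. Given finitely many differentiable functions $f$, the points $T^t$ can be chosen so that each $f$ satisfies*
$$f(T^t)=f(T)+t f'(T;R)+o(t)\qquad(t\to0). \tag{2.2}$$

*Proof.* For $E\in A$ define $T^E$ by $T^E_r=(R_r\cap E)\cup(T_r\setminus E)$. Then $I_{T_r^E}-I_{T_r}=I_E(I_{R_r}-I_{T_r})$, so
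$$\nu(E)=\big(d(T,T^E),\ h(T^E)-h(T),\ a(T^E)-a(T)\big)$$
is a vector measure with an integrable density. Choose $E$ with $\nu(E)=t\,\nu(X)$ and put $T^t=T^E$. Convexity of $C$ gives $T^t\in\Omega$. The three identities follow, because $d(T,T^E)+d(T^E,R)=d(T,R)$. For (2.2), include the functions $f'(T;\cdot)$ among the components of $h$. ∎

Lemma 2.1 controls a nonlinear function only for small $t$. The next theorem is global.

**THEOREM 2.1** (Nonlinear Lyapunov Theorem). *For $i=1,\dots,p$ let $f^i:A^n\to\mathbb R^{N_i}$ be differentiable and $B_i$-vex. Let $S,R\in\Omega$, $\varepsilon>0$, $k\in\{1,\dots,p\}$, and $\theta\in[0,1]$. Then there are $T\in\Omega$ and $\theta_1,\dots,\theta_p\in[0,1]$, with $\theta_k=\theta$, such that*
$$f^i(T)\le(1-\theta_i)f^i(S)+\theta_if^i(R)+\varepsilon e,\qquad i=1,\dots,p. \tag{2.3}$$

*Proof.* We may assume $d_0=d(S,R)>0$. Put $\eta=\varepsilon/d_0$. Let $W$ consist of those $T\in\Omega$ with $d(T,R)\le d_0$ for which some $\tau\in[0,1]^p$ with $\tau_k\le\theta$ satisfies
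$$f^i(T)\le(1-\tau_i)f^i(S)+\tau_if^i(R)+\eta\,[d_0-d(T,R)]\,e,\qquad i=1,\dots,p. \tag{2.4}$$
Taking $\tau=0$ shows that $S\in W$. The set $W$ is closed, because the maps $f^i$ are continuous and $\tau$ ranges over a compact set. By Ekeland's principle there is $T\in W$ with
$$d(T',R)\ge d(T,R)-\tfrac12 d(T,T')\qquad\text{for all }T'\in W. \tag{2.5}$$
Fix a vector $\tau$ for this $T$. We claim that $\tau_k=\theta$ or $T=R$.

Suppose instead that $\tau_k<\theta$ and $d(T,R)>0$. Put $\beta_i=B_i(R,T)$, and take $T^t$ from Lemma 2.1 for the components of all the $f^i$. Choose $t>0$ so small that

- $t\beta_i\le1$ for all $i$, and $\tau_k+t\beta_k\le\theta$;
- all the remainders in (2.2) are at most $\eta\,t\,d(T,R)$.

Then (2.1) and (2.2) give
$$f^i(T^t)\le(1-t\beta_i)f^i(T)+t\beta_if^i(R)+\eta\,t\,d(T,R)\,e .$$
Insert (2.4) and put $\tau_i'=\tau_i+t\beta_i(1-\tau_i)\in[0,1]$. Since $d_0-d(T,R)\ge0$, we obtain
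$$f^i(T^t)\le(1-\tau_i')f^i(S)+\tau_i'f^i(R)+\eta\,[d_0-(1-t)\,d(T,R)]\,e .$$
Here $(1-t)\,d(T,R)=d(T^t,R)$ and $\tau_k'\le\theta$, so $T^t\in W$. But
$$d(T^t,R)=d(T,R)-d(T,T^t),\qquad d(T,T^t)>0,$$
which contradicts (2.5). The claim follows.

If $\tau_k=\theta$, then (2.4) gives (2.3) with $\theta_i=\tau_i$. If $T=R$, the inequality
$$f^k(R)\le(1-s)f^k(S)+sf^k(R)+\varepsilon e$$
holds for $s=\tau_k$ and for $s=1$, hence for $s=\theta$. In this case take $\theta_k=\theta$ and $\theta_i=\tau_i$ for $i\ne k$. ∎

**COROLLARY 2.1.** *For maps $f^i$ as in Theorem 2.1 and any $k$, the following set is convex:*
$$K_k=\{z\in\mathbb R^{N_k}: f^k(S)<z\text{ for some }S\in\Omega\text{ with }f^i(S)<0\text{ for all }i\ne k\}.$$

*Proof.* Let $z,z'\in K_k$ correspond to $S,R$, and let $\theta\in[0,1]$. Choose $\varepsilon>0$ smaller than the slack in each of the finitely many strict inequalities satisfied by $S$ and $R$. The point $T$ of Theorem 2.1 then has $f^i(T)<0$ for $i\neq k$ and $f^k(T)<(1-\theta)z+\theta z'$. ∎

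*Remark* 2.1. Convexity in the sense of Morris [20] requires
$$\limsup_l f(T^l)\le\tfrac12[f(\emptyset)+f(X)]$$
whenever $I_{T^l}\to\frac12$ weak\*. This does not follow from (2.1), even with $B\equiv1$.

To see this, let $\Pi$ be the orthogonal projection of $L_2[0,1]$ onto the closed span of the Rademacher functions $r_1,r_2,\dots$, and put $f(S)=\|\Pi I_S\|_2^2$. Khintchine's inequality $\|\Pi g\|_4\le3^{1/4}\|\Pi g\|_2$ and Hölder's inequality give $\|\Pi g\|_2^2\le\sqrt3\,\|g\|_{4/3}^2$. Hence
$$0\le f(S)-f(T)-2\int (\Pi I_T)(I_S-I_T)\,d\mu\le\sqrt3\,d(S,T)^{3/2},$$
so $f$ is differentiable and convex. Yet $f(\emptyset)=f(X)=0$, while $f(T^l)=\frac14$ for $T^l=\{r_l=1\}$.

## 3. OPTIMALITY CONDITIONS

**LEMMA 3.1.** *Let $T\in\Gamma$. Then $Q_{ij}'(T;\hat S)<0$ whenever $Q_{ij}(T)=0$, and every neighborhood of $T$ contains a strictly feasible point.*

*Proof.* If $Q_{ij}(T)=0$, then $Q'_{ij}(T;\hat S)\le B_i(\hat S,T)\,Q_{ij}(\hat S)<0$. By (2.2) with $R=\hat S$, the point $T^t$ is therefore strictly feasible for small $t>0$. ∎

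Regularity of $S^*$ for (VP), as assumed in [3], means that some $R$ satisfies $Q_{ij}(S^*)+Q'_{ij}(S^*;R)<0$ for all $i,j$. By (2.2) this implies (A2), so (A2) is not an additional assumption.

**THEOREM 3.1** (Theorem of the Alternative). *For $i=1,\dots,p$ let $f^i:A^n\to\mathbb R^{N_i}$ be differentiable and $B_i$-vex. Exactly one of the following holds.*

(I) *Some $S\in\Omega$ satisfies $f^i(S)<0$ for all $i$.*

(II) *There are nonzero vectors $\alpha^i\ge0$, $i=1,\dots,p$, such that $\max_i\alpha^i\cdot f^i(S)\ge0$ for all $S\in\Omega$.*

*Proof.* Clearly (I) and (II) cannot both hold. Suppose that (I) fails. Then the convex set $K_1$ of Corollary 2.1 does not contain $0$.

If $K_1$ is nonempty, there is $\alpha^1\ne0$ with $\alpha^1\cdot z\ge0$ on $K_1$. Since $K_1+\mathbb R_+^{N_1}\subset K_1$, we have $\alpha^1\ge0$. If $K_1$ is empty, take any nonzero $\alpha^1\ge0$. In both cases, $\alpha^1\cdot f^1(S)\ge0$ for every $S\in\Omega$ with $f^i(S)<0$ for all $i\ne1$.

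Thus (I) still fails when $f^1$ is replaced by the scalar function $\alpha^1\cdot f^1$, which is again $B_1$-vex. Apply the same argument to the second map of this new system, then to the third, and so on. After $p$ steps we obtain (II). ∎

For a matrix $Y=(y_{ij})\ge0$ with rows $y^i$, put
$$L_i(S,y^i)=Q_i(S)+\sum_{j=1}^my_{ij}Q_{ij}(S),\qquad L(S,Y)=\big(L_1(S,y^1),\dots,L_p(S,y^p)\big).$$
Let $\Lambda=\{\lambda\in\mathbb R^p:\lambda>0,\ \sum_i\lambda_i=1\}$. For $\lambda\in\Lambda$ and $T\in\Omega$ define the *gap*
$$\gamma(\lambda,T,Y)=-\inf_{S\in\Omega}\ \sum_{i=1}^p\lambda_i\Big[Q_i'(T;S)+\sum_{j=1}^m y_{ij}Q_{ij}'(T;S)\Big].$$
It is finite and nonnegative. If $\Omega=A^n$ and $\phi_r$ is the $r$th partial derivative of $\sum_i\lambda_iL_i(\cdot,y^i)$ at $T$, then
$$\gamma(\lambda,T,Y)=\sum_{r=1}^n\Big(\int_{T_r}\phi_r^+\,d\mu+\int_{X\setminus T_r}\phi_r^-\,d\mu\Big).$$

For $\rho>0$ and $v\in\mathbb R^p$ put
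$$\varphi_{\rho,v}(S)=\max_i\,[Q_i(S)-v_i]+\rho\sum_{l=1}^p[Q_l(S)-v_l].$$

**THEOREM 3.2** (Necessary Conditions). *Let $T\in\Gamma$ and $\eta\ge0$. Suppose that*
$$\varphi_{\rho,v}(S)\ge\varphi_{\rho,v}(T)-\eta\,d(S,T) \tag{3.1}$$
*for all $S\in\Gamma$ near $T$. Then there are $\lambda\in\Lambda$ and $Y\ge0$ with*
$$y_{ij}Q_{ij}(T)=0\ \text{ for all }i,j,\qquad \gamma(\lambda,T,Y)\le\eta\delta .$$

*Proof.* Write $\varphi_{\rho,v}=\max_ig_i$, where $g_i=Q_i-v_i+\rho\sum_l(Q_l-v_l)$. Let
$$I=\{i:g_i(T)=\varphi_{\rho,v}(T)\},\qquad J=\{(i,j):Q_{ij}(T)=0\},$$
and consider the affine map
$$z(R)=\Big(\big(g_i'(T;R)+\eta\delta\big)_{i\in I},\ \big(Q_{ij}'(T;R)\big)_{(i,j)\in J}\Big).$$

Suppose that $z(R)<0$ for some $R\in\Omega$. By (2.2), for small $t>0$ the point $T^t$ is feasible and $\varphi_{\rho,v}(T^t)<\varphi_{\rho,v}(T)-\eta\delta t$. This contradicts (3.1), since $d(T,T^t)\le\delta t$.

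Hence $z(\Omega)$, which is convex by Lemma 2.1, misses the open negative orthant. Separation gives $(\pi,u)\ge0$, not zero, such that
$$\sum_{i\in I}\pi_i\,[g_i'(T;R)+\eta\delta]+\sum_{(i,j)\in J}u_{ij}Q_{ij}'(T;R)\ge0\qquad\text{for all }R\in\Omega. \tag{3.2}$$
If $\pi=0$, the choice $R=\hat S$ contradicts Lemma 3.1. We may therefore assume $\sum_i\pi_i=1$.

Extend $\pi$ and $u$ by zeros, and put
$$\lambda_i=\frac{\pi_i+\rho}{1+p\rho},\qquad y_{ij}=\frac{u_{ij}}{\pi_i+\rho}.$$
Since $\sum_i\pi_ig_i'=\sum_i(\pi_i+\rho)Q_i'$, inequality (3.2) gives $\gamma(\lambda,T,Y)\le\eta\delta/(1+p\rho)$. Finally, $y_{ij}=0$ outside $J$. ∎

## 4. DUAL PROBLEMS AND DUALITY THEOREMS

With $\lambda$ normalized, the Wolfe-type dual of [3] reads

$$\text{(VD)}\qquad\text{V-maximize } L(T,Y)\quad\text{subject to}\quad \lambda\in\Lambda,\ T\in\Omega,\ Y\ge0,\ \gamma(\lambda,T,Y)=0 .$$

When all the kernels satisfy $B_i\ge b$ for a constant $b>0$, we also consider the *corrected Wolfe dual*

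$$(\mathrm{VD}_b)\qquad\text{V-maximize } L(T,Y)-b^{-1}\gamma(\lambda,T,Y)\,e\quad\text{subject to}\quad \lambda\in\Lambda,\ T\in\Omega,\ Y\ge0 .$$

For arbitrary kernels we use the *Lagrangian-type dual*

$$\text{(LD)}\qquad\text{V-maximize } w$$

over $w\in\mathbb R^p$, $\kappa_i\ge0$, and $u_{ij}\ge0$, subject to $\kappa_i+\sum_ju_{ij}=1$ for each $i$ and
$$\max_i\Big\{\kappa_i\,[Q_i(S)-w_i]+\sum_{j=1}^mu_{ij}Q_{ij}(S)\Big\}\ge0\qquad\text{for all }S\in\Omega. \tag{4.1}$$

If all $\kappa_i$ are positive and $y_{ij}=u_{ij}/\kappa_i$, then (4.1) says that no $S\in\Omega$ has $L(S,Y)<w$. A *value* of a dual problem means its objective vector at a feasible point.

**THEOREM 4.1** (Weak Duality).

(i) *Let $w$ be the value of* (VD) *or of* $(\mathrm{VD}_b)$ *at a feasible point $(\lambda,T,Y)$. Then no $L(S,Y)$ with $S\in\Omega$ dominates $w$. Hence no $F(S)$ with $S\in\Gamma$ dominates $w$, and $w$ is a value of* (LD). *This part does not need* (A2).

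(ii) *If $w$ is a value of* (LD), *then $w\notin\mathcal U$.*

*Proof.* (i) Each $L_i(\cdot,y^i)$ is $B_i$-vex, so for $S\in\Omega$,
$$\sum_i\lambda_iB_i(S,T)\,[L_i(S,y^i)-L_i(T,y^i)]\ge-\gamma(\lambda,T,Y).$$
For (VD) we have $\gamma=0$, and for $(\mathrm{VD}_b)$ we have $\sum_i\lambda_iB_i(S,T)\ge b$. In both cases
$$\sum_i\lambda_iB_i(S,T)\,[L_i(S,y^i)-w_i]\ge0 .$$
All the coefficients are positive, so $L(S,Y)$ does not dominate $w$. For feasible $S$ we have $L(S,Y)\le F(S)$, so $F(S)$ does not dominate $w$ either. Finally, (4.1) holds with $\kappa_i=(1+\sum_jy_{ij})^{-1}$ and $u_{ij}=\kappa_iy_{ij}$.

(ii) If $w\in\mathcal U$, Lemma 3.1 and the continuity of $F$ give a strictly feasible $S$ with $F(S)<w$. At this $S$, every term of the maximum in (4.1) is negative. ∎

**THEOREM 4.2** (Strong Duality). *Assume* (A1) *and* (A2).

(i) *The set of values of* (LD) *is exactly $\mathbb R^p\setminus\mathcal U$. Every frontier value of* (VP) *is the value of a weakly efficient solution of* (LD).

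(ii) *Let $v$ be an efficient value of* (VP) *and let $\sigma>0$. There are $T\in\Gamma$, $\lambda\in\Lambda$, and $Y\ge0$ with*
$$L(T,Y)=F(T),\qquad \|F(T)-v\|_\infty\le\sigma,\qquad\gamma(\lambda,T,Y)\le\sigma .$$
*In particular, if $B_i\ge b>0$ for all $i$, then $v$ is a limit of values of* $(\mathrm{VD}_b)$.

(iii) *If $S^*$ is properly efficient for* (VP), *there are $\lambda$ and $Y$ such that $(\lambda,S^*,Y)$ is an efficient solution of* (VD) *and $L(S^*,Y)=F(S^*)$.*

*Proof.* (i) Let $w\notin\mathcal U$, and put $f^i=(Q_i-w_i,Q_{i1},\dots,Q_{im})$. These maps are $B_i$-vex, and alternative (I) of Theorem 3.1 fails for them. Normalize the vectors in (II) so that each has coordinate sum $1$, and write $\alpha^i=(\kappa_i,u_{i1},\dots,u_{im})$. This gives (4.1). Together with Theorem 4.1(ii), it proves the first assertion.

If $v$ is a frontier value, then $v\notin\mathcal U$, while every $w>v$ belongs to $\mathcal U$. So $v$ is a value of (LD), and no $w>v$ is.

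(ii) We first show that there is $\varepsilon\in(0,\sigma)$ such that
$$F(S)\ge v-\sigma e\qquad\text{on}\qquad W=\{S\in\Gamma:F(S)\le v+\varepsilon e\}. \tag{4.2}$$
Otherwise there would be an index $i$ and, for arbitrarily small $\varepsilon$, a feasible $S$ with $F(S)\le v-\sigma e_i+\varepsilon e$. Then $v-\sigma e_i\in\mathcal P$, contrary to the efficiency of $v$.

Put $\rho=\varepsilon/(2p\sigma)$ and $\varphi=\varphi_{\rho,v}$. By (4.2),
$$\varphi(S)\ge\max_i\,[Q_i(S)-v_i]-\varepsilon/2\ge-\sigma-\varepsilon/2\qquad\text{on }W. \tag{4.3}$$
Since $v\in\mathcal P$, some $S^0\in W$ has $\varphi(S^0)<\varepsilon/2$. Apply Ekeland's principle on the closed set $W$ with $\eta=\sigma/\delta$. It gives $T\in W$ with $\varphi(T)<\varepsilon/2$ such that (3.1) holds for all $S\in W$.

By (4.3), $F(T)<v+\varepsilon e$. Hence $W$ contains every feasible point near $T$, and Theorem 3.2 applies. It gives $\lambda$ and $Y$ with $L(T,Y)=F(T)$ and $\gamma(\lambda,T,Y)\le\sigma$. Moreover, (4.2) gives $\|F(T)-v\|_\infty\le\sigma$.

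If $B_i\ge b$ for all $i$, the corresponding value of $(\mathrm{VD}_b)$ lies within $(1+b^{-1})\sigma$ of $v$ in each component.

(iii) Let $M$ be as in Definition 2.3, and put $v=F(S^*)$ and $\rho=1/(pM)$. For $S\in\Gamma$ let $s=\max_i[Q_i(S)-v_i]$. Efficiency gives $s\ge0$, and proper efficiency gives $Q_l(S)-v_l\ge-Ms$ for every $l$. Therefore
$$\varphi_{\rho,v}(S)\ge s-\rho pMs=0=\varphi_{\rho,v}(S^*).$$
Theorem 3.2 with $\eta=0$ gives a feasible point $(\lambda,S^*,Y)$ of (VD) with value $F(S^*)$. It is efficient by Theorem 4.1(i). ∎

**THEOREM 4.3** (Converse Duality). *Assume* (A1) *and* (A2). *The value $w$ of any weakly efficient solution of* (LD) *is a frontier value of* (VP).

*Proof.* By Theorem 4.1(ii), $w\notin\mathcal U$. For $\varepsilon>0$, the vector $w+\varepsilon e$ is not a value of (LD), so it belongs to $\mathcal U$ by Theorem 4.2(i). Hence $w\in\mathcal P$. ∎

*Remark* 4.1. If $B_i\ge b>0$ for all $i$, then (2.1) shows that $F$ is bounded below on $\Omega$. Every point of $\mathcal P$ then lies above an efficient value, so Theorem 4.2(ii) is never vacuous in this case.

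*Remark* 4.2. Theorem 4.1(i) and Theorem 4.2(ii), (iii) remain valid under a hypothesis of the V-invex type of Jeyakumar and Mond [12]. One may replace $f'(T;S)$ in (2.1) by $f'(T;N(S,T))$, where $N:\Omega\times\Omega\to\Omega$ is common to all the functions. The proofs are the same, with $N(\hat S,T)$ in place of $\hat S$ as the test point in Lemma 3.1 and (3.2).

In the following examples $X=[0,1]$ with Lebesgue measure, $n=m=1$, and $\Omega=A$. Put
$$\psi(S)=\int_0^1\big[\mu(S\cap[0,x])-x\mu(S)\big]^2dx .$$
Expanding the square writes $\psi(S)-\psi(T)$ as the integral of $I_S-I_T$ against a bounded function, plus a remainder between $0$ and $4d(S,T)^2$. So $\psi$ is differentiable and convex. It vanishes only at $\emptyset$ and $X$. On the other hand, the sets $\bigcup_{l=0}^{N-1}[l/N,(l+t)/N]$ show that
$$\inf\{\psi(S):\mu(S)=t\}=0\qquad\text{for every }t\in[0,1]. \tag{4.4}$$

**EXAMPLE 4.1** (Wolfe's dual has a gap). Let
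$$Q_1=\psi+(\mu-\tfrac13)^2,\qquad Q_2=\psi+(\mu-\tfrac23)^2,\qquad Q_{11}=Q_{21}=\mu-\tfrac12 .$$
Conditions (A1) and (A2) hold with $B_i\equiv1$. By (4.4) there is no weakly efficient solution, and the efficient values are
$$\big((t-\tfrac13)^2,(t-\tfrac23)^2\big),\qquad \tfrac13\le t\le\tfrac12 .$$

Let $(\lambda,T,Y)$ be feasible for (VD). By convexity, $T$ minimizes $\psi(S)+\chi(\mu(S))$, where
$$\chi(t)=\lambda_1(t-\tfrac13)^2+\lambda_2(t-\tfrac23)^2+c\,(t-\tfrac12),\qquad c=\lambda_1y_{11}+\lambda_2y_{21}\ge0.$$
By (4.4), $\psi(T)=0$ and $\mu(T)$ minimizes $\chi$ on $[0,1]$. Since $\chi'(1)>0$, we get $T=\emptyset$ and $\chi'(0)\ge0$, that is, $c\ge\frac23\lambda_1+\frac43\lambda_2$. Hence $\lambda\cdot L(T,Y)=\chi(0)\le-\frac29$.

So every value of (VD) has a component at most $-\frac29$, although $\mathcal P\subset\mathbb R^2_+$. By Theorem 4.2, (LD) attains every efficient value and $(\mathrm{VD}_1)$ approaches each of them.

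**EXAMPLE 4.2** (Slater's condition cannot be omitted). Let $p=1$, $Q_1=(\mu-\frac12)^2$, and $Q_{11}=\psi$. Then $\Gamma=\{\emptyset,X\}$ and the minimum is $\frac14$. By (4.4), $\inf_SL_1(S,y)=0$ for every $y\ge0$, so all values of $(\mathrm{VD}_1)$ are at most $0$. In (LD), every $w$ is feasible with $\kappa_1=0$. Thus parts (i) and (ii) of Theorem 4.2 both fail.

**EXAMPLE 4.3** (The dual solution need not be properly efficient). Let
$$Q_1=\mu,\qquad Q_2=1-\mu,\qquad Q_{11}=Q_{21}=\mu-\tfrac34 .$$
A set $S^*$ of measure $\frac12$ is properly efficient. It is regular for (VP) and for both auxiliary programs of [3], which minimize one objective while the other is kept at most $\frac12$. For every $y\ge0$, the choice
$$T=X,\qquad y_{11}=y,\qquad y_{21}=0,\qquad\lambda=\frac{(1,\,1+y)}{2+y}$$
is feasible for (VD), with value $(1+y/4,\,0)$. Relative to $F(S^*)=(\frac12,\frac12)$, the gain in the first component is unbounded, while the loss in the second is $\frac12$. So no solution of (VD) with value $F(S^*)$ is properly efficient.

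## 5. VECTOR-VALUED LAGRANGIAN AND SADDLE POINTS

We now give conditions under which all the $\kappa_i$ in (LD) can be taken positive. One matrix $Y^*$ then certifies a frontier value through the Lagrangian $L$ itself. The first condition is

- **(C)** For every $i$, $\Gamma=\{S\in\Omega:Q_{ij}(S)\le0,\ j=1,\dots,m\}$.

It holds when $p=1$, and in the restricted and fractional models of [3, Sections 5 and 6].

**THEOREM 5.1.** *Assume* (A1) *and* (A2), *and let $v\notin\mathcal U$. Suppose that either*

(a) *condition* (C) *holds, or*

(b) *for each $k$, some $S\in\Gamma$ has $Q_i(S)<v_i$ for all $i\ne k$.*

*Then there is $Y^*\ge0$ such that no $S\in\Omega$ satisfies $L(S,Y^*)<v$. In case* (a), *$Y^*$ can be chosen with at most one nonzero row.*

*Proof.* (a) Choose $J\subset\{1,\dots,p\}$ minimal such that no feasible $S$ has $Q_i(S)<v_i$ for all $i\in J$. Such a set exists because $v\notin\mathcal U$, and it is nonempty because $\Gamma$ is. Fix $k\in J$. By minimality and Lemma 3.1, some strictly feasible $S^0$ has $Q_i(S^0)<v_i$ for all $i\in J\setminus\{k\}$.

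Apply Theorem 3.1 to the scalar functions $Q_i-v_i$, $i\in J\setminus\{k\}$, together with the map $(Q_k-v_k,Q_{k1},\dots,Q_{km})$. Alternative (I) fails by (C). Hence there is a nonzero $(\kappa,u)\ge0$ such that
$$\kappa\,[Q_k(S)-v_k]+\sum_ju_jQ_{kj}(S)\ge0$$
whenever $S\in\Omega$ and $Q_i(S)<v_i$ for all $i\in J\setminus\{k\}$. Taking $S=S^0$ shows that $\kappa>0$. Let $Y^*$ have $k$th row $u/\kappa$ and all other rows zero. Then $L(S,Y^*)<v$ would contradict the last inequality.

(b) By Theorem 4.2(i), there are multipliers satisfying (4.1) with $w=v$. Suppose that $\kappa_k=0$. By (b) and Lemma 3.1, some strictly feasible $S$ has $Q_i(S)<v_i$ for all $i\ne k$. Every term in (4.1) is negative at this $S$, a contradiction. So all $\kappa_i$ are positive, and we take $y_{ij}^*=u_{ij}/\kappa_i$. ∎

**COROLLARY 5.1.** *Under* (A1), (A2), *and* (C), *for every $c\in\mathbb R^p$,*
$$\inf_{S\in\Gamma}\max_i\,[Q_i(S)-c_i]=\max_{Y\ge0}\ \inf_{S\in\Omega}\max_i\,[L_i(S,y^i)-c_i]. \tag{5.1}$$

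*Proof.* Let $s$ be the left side. Since $L(S,Y)\le F(S)$ on $\Gamma$, each infimum on the right is at most $s$. This settles the case $s=-\infty$. If $s$ is finite, then $c+se\notin\mathcal U$, and Theorem 5.1 gives a matrix whose infimum is at least $s$. ∎

**COROLLARY 5.2.** *Under* (A1), (A2), *and* (C), *every weakly efficient solution $S^*$ is part of a weak vector saddle point $(S^*,Y^*)$. That is, no $S\in\Omega$ has $L(S,Y^*)<L(S^*,Y^*)$, and no $Y\ge0$ has $L(S^*,Y)>L(S^*,Y^*)$.*

*Proof.* Apply Theorem 5.1 with $v=F(S^*)$. Since $L(S^*,Y^*)\le v$, the first assertion follows. Since $L(S^*,Y^*)<v$ is impossible, some component of $L(S^*,Y^*)$ equals $v_i$. The same component of $L(S^*,Y)$ is at most $v_i$ for every $Y\ge0$. ∎

## 6. SPECIAL CASES

We first consider a common kernel, which includes the case of convex data.

**COROLLARY 6.1.** *Assume* (A1) *and* (A2) *with $B_1=\dots=B_p$. Then $\mathcal P$ is convex, and for every $\lambda\ge0$,*
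$$\inf_{S\in\Gamma}\lambda\cdot F(S)=\max_{u_{ij}\ge0}\ \inf_{S\in\Omega}\Big[\lambda\cdot F(S)+\sum_{i,j}u_{ij}Q_{ij}(S)\Big].$$

*Proof.* Apply Corollary 2.1 to the single map $(F,(Q_{ij}))$. By Lemma 3.1, $\mathcal U$ is the section of the resulting convex set on which the constraint coordinates vanish. So $\mathcal U$ and $\mathcal P$ are convex. The formula is (5.1) for the single objective $\lambda\cdot F$ with all $pm$ constraints. ∎

Next consider the fractional problem

$$\text{(VFP)}\qquad\text{V-minimize }\Big(\frac{P_1(S)}{G_1(S)},\dots,\frac{P_p(S)}{G_p(S)}\Big)\quad\text{subject to}\quad S\in\Omega,\ H_j(S)\le0,\ j=1,\dots,m.$$

Here $P_i$, $-G_i$, and $H_j$ are differentiable and convex, with $P_i\ge0$ and $G_i>0$. The denominators need not be bounded away from zero. The following parametric statement (compare [15]) applies to every frontier value, since these values are nonnegative.

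**COROLLARY 6.2.** *Suppose that some point of $\Omega$ satisfies all the constraints of* (VFP) *strictly, and let $v\ge0$. The following are equivalent.*

(i) *No feasible $S$ has $P_i(S)/G_i(S)<v_i$ for all $i$.*

(ii) *There are $\lambda\ge0$, $\lambda\ne0$, and $u\ge0$ such that*
$$\sum_i\lambda_i\,[P_i(S)-v_iG_i(S)]+\sum_ju_jH_j(S)\ge0\qquad\text{for all }S\in\Omega .$$

*Proof.* Clearly (ii) implies (i). If (i) holds, apply Theorem 3.1 to the single convex map with components $P_i-v_iG_i$ and $H_j$. This gives the inequality with a nonzero $(\lambda,u)\ge0$. Evaluating it at the strictly feasible point shows that $\lambda\ne0$. ∎

## 7. CONCLUSION

For differentiable $B$-vex $n$-set functions on a finite atomless measure space, the inequality for the derivative implies an approximate convexity inequality, whatever the kernels. Under Slater's condition this yields strong and converse duality for (LD) on the whole frontier, with dual attainment and without any primal solution. When the kernels are bounded away from zero, the corrected Wolfe dual approaches every efficient value. The examples show that Slater's condition and the correction term cannot be omitted, and that proper efficiency of the dual solution cannot be asserted in general.
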